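# Sharp Error Propagation for Score-Based Distributional Critics: Instance-Wise Bounds for Multivariate Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based distributional critic is trained on its own samples, so each error it makes enters all later targets. The existing policy-evaluation bound multiplies every such error by the horizon $H=1/(1-\gamma)$, and converts a score risk $\varepsilon^2$ into a Wasserstein error $DH\varepsilon$, where $D$ is the diameter of the return box. We determine the correct dependence. On every countable MDP, in every reward dimension, the largest error compatible with this risk on a fine noise grid is of order $\min\{D,\Lambda\varepsilon+DH^2\varepsilon^2\}$. The coefficient $\Lambda\le DH/2$ is an explicit functional of the MDP and is exact as $\varepsilon\to0$. The other errors improve even in the worst case. Smoothing is amplified by $\sqrt H$ instead of $H$, and bootstrapping from $M$ draws in dimension $d\ge3$ costs $D(H/M)^{1/d}$ instead of $DHM^{-1/d}$. Both rates are attained. The critic also resolves tail probabilities down to about $(H\varepsilon)^2$, the square of the level certified before.

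## 1 Introduction

Distributional reinforcement learning estimates the law of the return by iterating a Bellman operator (Bellemare et al., 2017). For vector-valued rewards, Haußmann and Kandemir (2026) represent each iterate by a learned score field, from which they obtain a reverse-diffusion sampler and a set of Stein particles. Their main result, Theorem 4 of that paper, bounds the error of the $K$-th iterate $\nu_K$:

$$
\bar w_1(\nu_K,\eta)\le\gamma^K\bar w_1(\nu_0,\eta)+H\big(D\,\varepsilon_{\rm TV}+\sigma\sqrt d+\varepsilon_{\rm St}\big). \tag{1}
$$

Here $\eta$ is the true return law, $\varepsilon_{\rm TV}$ bounds the total variation error of one sampler run, $\sigma$ is the last noise level, and $\varepsilon_{\rm St}$ is the $w_1$ gap between the particles and the sampler.

The proof of (1) measures each update in $w_1$ and adds the results. A better analysis of the sampler would lower $\varepsilon_{\rm TV}$ but leave the factors $D$ and $H$ in place. These factors are costly. The diameter $D$ is itself proportional to $H$, and the gap $\varepsilon_{\rm St}$ is at least a quantization error, which can be of order $DM^{-1/d}$ for $M$ particles.

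We follow each error through the recursion before measuring it. A score error reweights the target, so its first-order effect is governed by the spread of the return. Smoothing adds independent noise, whose variances add. Resampling errors form a martingale, and their fine structure need not be charged at every step. This yields a bound for the same critic, with no new assumption on the returns or the network (Theorem 1, Table 1).

The dependence on the score risk cannot be improved on any countable MDP (Theorem 2). To our knowledge, this is the first two-sided, instance-wise description of error propagation for a generative distributional critic. We also obtain bounds at the scale of rare events (Theorem 3), where Haußmann and Kandemir note that their certificate is only qualitative.

**Table 1.** *Cost of each error, up to constants.* The accuracy $\varepsilon$ is of the same order as $\varepsilon_{\rm TV}$.

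| Error | From (1) | This paper | Attained |
|---|---|---|---|
| Score, in $\bar w_1$ | $DH\varepsilon$ | $\Lambda\varepsilon+DH^2\varepsilon^2$ | on every countable MDP, if $H\varepsilon\le1$ |
| Smoothing | $H\sigma\sqrt d$ | $\sqrt H\,\sigma\sqrt d$ | on a self-loop |
| $M$ draws, $d\ge3$ | $DHM^{-1/d}$ | $D(H/M)^{1/d}$ | on a chain |
| Score, in $\mathrm{CVaR}_\alpha$ | $DH\varepsilon/\alpha$ | $DH\varepsilon/\sqrt\alpha$ | at $\alpha\asymp(H\varepsilon)^2$ |

## 2 Background and Notation

**Multivariate Returns.** We fix an MDP, a policy and a discount $\gamma\in(0,1)$. They generate state–action pairs $U_t$ and rewards $R_t\in\mathbb R^d$, and $\mathbb E_u$ is the expectation given $U_0=u$. The spaces are standard Borel and all maps are jointly measurable. Let $G_t=\sum_{j<t}\gamma^jR_j$. We write $\eta(u)$ for the law of $G_\infty$ and $V(u)$ for its mean.

**Assumption 1** (Bounded rewards). There are $r_{\max,i}>0$ with $|R_{t,i}|\le r_{\max,i}$ almost surely.

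Set $\bar z=Hr_{\max}$, $B=\prod_i[-\bar z_i,\bar z_i]$ and $D=2\|\bar z\|$, and let $\Pi$ be the projection onto $B$. All iterates are supported in $B$.

**Distances.** We write $P(f)=\int f\,dP$, and $\mathrm{sd}_P(f)$ for the standard deviation of $f$ under $P$. For a signed measure $\chi$ of mass zero, $\|\chi\|_*$ is the supremum of $\chi(g)$ over 1-Lipschitz $g$. Thus $w_1(P,Q)=\|P-Q\|_*$, and $\bar w_1$ is its supremum over pairs. Gaussian smoothing is $P^\tau=P*\mathcal N(0,\tau^2I)$, and $\xi,\xi_0,\xi_1,\dots$ are independent standard normal vectors.

**Bellman Operators.** With $Y\sim\nu(U_1)$ given $(R_0,U_1)$, let

$$
\mathcal T\nu(u)=\mathrm{Law}_u(R_0+\gamma Y),\qquad \mathcal T_\sigma\nu(u)=\mathrm{Law}_u\big(\Pi(R_0+\gamma Y+\sigma\xi)\big).
$$

Both operators extend linearly to signed measures, and $\mathcal T\eta=\eta$. We set $\bar\sigma=\sigma/\sqrt{1-\gamma^2}\le\sigma\sqrt H$.

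**The Sampler.** We use the sampler and the risk of Haußmann and Kandemir (2026). Take levels $\sigma_0>\dots>\sigma_N=\sigma>0$, steps $h_n=\sigma_n^2-\sigma_{n+1}^2$ and a center $z_c\in B$. A score model $s_\psi$ drives the recursion

$$
\hat X_0\sim\mathcal N(z_c,\sigma_0^2I),\qquad \hat X_{n+1}=\hat X_n+h_ns_\psi(\hat X_n,\sigma_n)+\sqrt{h_n}\,\xi_n .
$$

The law of $\hat X_N$ is $\hat Q_\psi$, and the sampler law is $Q_\psi=\Pi_\#\hat Q_\psi$. For a target $\mu$ on $B$, let $s_n=\nabla\log\mu^{\sigma_n}$, $I_n=\mu^{\sigma_n}(\|s_n\|^2)$ and $m_2=\mu(\|\cdot-z_c\|^2)$. The multi-level risk and the discretization term are

$$
\mathcal E_{\rm ml}(\psi;\mu)=\sum_{n<N}h_n\,\mu^{\sigma_n}\big(\|s_\psi(\cdot,\sigma_n)-s_n\|^2\big),\qquad \varepsilon_{\rm disc}=\sum_{n<N}h_n(I_{n+1}-I_n).
$$

## 3 Bootstrapped Runs and Their Sensitivity

The analysis needs one number for the critic and one for the MDP.

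**The Accuracy of a Run.** We use the following standard estimate, which is the KL bound in Theorem 3 of Haußmann and Kandemir (2026) with a factor two removed.

**Lemma 1** (One sampler run). *For every law $\mu$ on $B$ and every measurable $s_\psi$,*

$$
\mathrm{KL}(\mu^\sigma\,\|\,\hat Q_\psi)\le\tfrac12\big(m_2/\sigma_0^2+\mathcal E_{\rm ml}(\psi;\mu)+\varepsilon_{\rm disc}\big).
$$

**Definition 1** (Run). A run starts from a fixed $\nu_0$. Iteration $k$ fits a sampler law $Q_{k+1}$ to the target $\mathcal T\nu_k$ and then forms the next bootstrap source $\nu_{k+1}$. The run has *accuracy* $\varepsilon$ if, almost surely,

$$
\mathrm{KL}\big(\mathcal T_\sigma\nu_k(u)\,\|\,Q_{k+1}(u)\big)\le\varepsilon^2/2\qquad\text{for all }k,u. \tag{2}
$$

By Lemma 1 and data processing, one may take $\varepsilon^2=\sup_{k,u}(m_2/\sigma_0^2+\mathcal E_{\rm ml}+\varepsilon_{\rm disc})$. The quantity $\varepsilon_{\rm TV}$ in (1) then lies between $\varepsilon/2$ and $\varepsilon/\sqrt2$. Our upper bounds use only (2), in which $\sigma=0$ is allowed, so they also apply to other samplers and generative models.

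**The Sensitivity of an MDP.** An error made $t$ updates ago affects a query $g$ through a conditional expectation of $g$.

**Definition 2** (Sensitivity). For a pair $u$ and a 1-Lipschitz $g$, let $g_t(v,z)=\mathbb E_u[g(G_t+\gamma^tz)\mid U_t=v]$. The sensitivity is

$$
\Lambda=\sup_{u,g}\ \sum_{t\ge0}\mathbb E_u\Big[\mathrm{sd}_{\eta(U_t)}\big(g_t(U_t,\cdot)\big)\Big].
$$

**Proposition 1** (Size of the sensitivity).

*(i) $\Lambda\le\sup_u\sum_t\gamma^t\,\mathbb E_u\sqrt{\operatorname{tr}\operatorname{Cov}\eta(U_t)}\le DH/2$. The first inequality is an equality for $d=1$.*

*(ii) $\Lambda\le v_{\rm TD}H^{3/2}$, where $v_{\rm TD}^2=\sup_u\mathbb E_u\|R_0+\gamma V(U_1)-V(u)\|^2$.*

*(iii) For $\gamma\ge1/2$ there is a three-state MDP with $\Lambda\ge DH/9$.*

Deterministic returns give $\Lambda=0$. If the laws of $U_{t_{\rm mix}}$ from any two starting pairs are within total variation $1/2$, then $v_{\rm TD}\le5\|r_{\max}\|t_{\rm mix}$. In that case $\Lambda$ grows at most like $H^{3/2}$, whereas $DH$ grows like $H^2$.

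## 4 Convergence Analysis

Assumption 1 is in force throughout, and the proofs are in Appendix A. We write $\mathbf E$ for the expectation over the randomness of a run, and

$$
e_k=\sup_u\mathbf E\,w_1\big(\nu_k(u),\eta(u)\big).
$$

For a fixed run, as in (1), this is $\bar w_1(\nu_k,\eta)$. For $q\in(0,1]$ let $\omega_1(q)=\sqrt q$, $\omega_2(q)=\sqrt{q\log(e/q)}$, and $\omega_d(q)=q^{1/d}$ for $d\ge3$.

### 4.1 Policy Evaluation

**Theorem 1** (Policy evaluation from the sampler and from particles). *Consider a run of accuracy $\varepsilon$, and define $\Delta$ according to how its sources $\nu_k$, $k\ge1$, are formed.*

*(i) Sampler bootstrapping. If $\nu_k=Q_k$, let $\Delta=\bar\sigma\sqrt d$.*

*(ii) Stein particles. For arbitrary $\nu_k$ and any $\tau\ge0$, let*

$$
\Delta=H\sigma\sqrt d+2\tau\sqrt d+H\varepsilon_{\rm St}(\tau),\qquad \varepsilon_{\rm St}(\tau)=\sup_{k,u}\mathbf E\,w_1\big(\nu_k(u)^\tau,Q_k(u)^\tau\big).
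$$

*(iii) Resample and move. Let $\tilde Q_k(u)$ be the empirical law of $M\ge H$ draws that are i.i.d. from $Q_k(u)$ given the run up to $Q_k$. If $\mathbf E\,w_1(\nu_k(u),\tilde Q_k(u))\le\varepsilon_{\rm mv}$ for all $k,u$, let*

$$
\Delta=\bar\sigma\sqrt d+12D\,\omega_d(H/M)+H\varepsilon_{\rm mv}.
$$

*In each case, for every $K$,*

$$
\boxed{\ \sqrt{e_K}\ \le\ \sqrt{\gamma^Ke_0+\Delta+\Lambda\varepsilon}\ +\ 3\sqrt D\,H\varepsilon\ } \tag{3}
$$

*Moreover, for any constant $\hat v\ge0$ with $\operatorname{tr}\operatorname{Cov}\mathcal T\nu_k(u)+\sigma^2d\le\hat v^2$ for all $k,u$,*

$$
e_K\le\gamma^Ke_0+\Delta+H\varepsilon\min\{D/2,\ \hat v+D\varepsilon/2\}. \tag{4}
$$

*For $K\ge1$, both bounds also hold with $Q_K$ in place of $\nu_K$.*

By the Cauchy–Schwarz inequality, (3) gives $e_K\le10(\gamma^Ke_0+\Delta+\Lambda\varepsilon+DH^2\varepsilon^2)$. Bound (4) in case (ii) with $\tau=0$ implies (1). It also makes the dependence on the spread available without ground truth, because $\hat v$ is a moment of the bootstrap targets.

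For unit rewards and a bounded mixing time, the score terms are at most $\delta\le1$ once $\varepsilon^2\lesssim\delta^2/H^3$. Bound (1) requires $\varepsilon^2\lesssim\delta^2/H^4$.

The gain for particles grows with the dimension. For $d\ge3$, the resampling term of (iii) is at most $\delta$ when $M\ge H(12D/\delta)^d$. On the chain of Proposition 2 below, every set of $M$ particles has $\varepsilon_{\rm St}\ge cDM^{-1/d}$, so (1) requires $M\ge(cHD/\delta)^d$. The horizon thus enters the particle count linearly instead of through its $d$-th power.

Case (ii) lets arbitrary particles be certified by a smoothed gap. This gap has no $M^{-1/d}$ floor: for fixed $\tau>0$, independent draws already achieve $O(M^{-1/2})$ (Goldfeld et al., 2020).

### 4.2 Matching Lower Bounds

To isolate the score risk, we refine the noise grid. Given grids $\mathcal G_j$, define

$$
\mathrm{Err}(\varepsilon)=\sup_K\ \liminf_{j\to\infty}\ \sup\ \bar w_1(Q_K,\eta).
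$$

The inner supremum is over sampler-bootstrapping runs on $\mathcal G_j$ that start at $\nu_0=\eta$ and use bounded score models with $\mathcal E_{\rm ml}\le\varepsilon^2$ at every iteration and pair.

**Theorem 2** (The error on every MDP). *There are geometric grids $\mathcal G_j$, depending only on $B$, along which $\sigma_0\to\infty$, $\sigma\to0$ and $\varepsilon_{\rm disc}\to0$, with the following property. For every MDP with countably many pairs, every policy and every $\varepsilon>0$:*

*(i) $\big|\sqrt{\mathrm{Err}(\varepsilon)}-\sqrt{\Lambda\varepsilon}\big|\le3\sqrt D\,H\varepsilon$. In particular, $\mathrm{Err}(\varepsilon)/\varepsilon\to\Lambda$ as $\varepsilon\to0$.*

*(ii)*

$$
\frac1{1100}\ \le\ \frac{\mathrm{Err}(\varepsilon)}{\min\{D,\ \Lambda\varepsilon+DH^2\varepsilon^2\}}\ \le\ 10 .
$$

The two terms come from two kinds of critic. The first tilts each target slightly toward larger values of $g_t$. The second creates a spurious mode and lets the square root of its mass grow by about $\varepsilon$ per iteration. Up to a truncation, both use exact scores of wrong laws, so the loss does not come from the integrator.

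**Proposition 2** (Smoothing and resampling). *Let $\varepsilon=0$ and $\nu_0=\eta$.*

*(i) On a self-loop with zero reward, sampler bootstrapping has $\lim_{K\to\infty}\lim_{\sigma\to0}e_K/\bar\sigma\ge\sqrt{2d/\pi}$.*

*(ii) For every $d$ and $\gamma\ge1/2$ there is an MDP on which resampling with $\sigma=\varepsilon_{\rm mv}=0$ has $e_K\ge cD(H/M)^{1/\max\{d,2\}}$ for all $M\ge H$ and $K>\lceil H\rceil$. The constant $c>0$ is absolute.*

### 4.3 Tail Queries

Passing through $w_1$ loses a factor $1/\alpha$ in the lower-tail $\mathrm{CVaR}_\alpha$, so we treat tails directly.

**Theorem 3** (Rare events and CVaR). *Consider sampler bootstrapping with accuracy $\varepsilon$ and $\sigma>0$. Fix $u$ and $K\ge1$, and abbreviate $Q=Q_K(u)$ and $P=\eta(u)$.*

*(i) Let $4\bar\sigma\sqrt d\le\ell\le D$ and $n=\lceil H\log(2D/\ell)\rceil\le K$. For a Borel set $A$, let $p_\partial$ be the $P$-mass within distance $\ell$ of its boundary. Then*

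$$
\big|\sqrt{Q(A)}-\sqrt{P(A)}\big|\le n\varepsilon+\sqrt{p_\partial}+e^{-\ell^2/(64\bar\sigma^2)}.
$$

*(ii) For $\|\lambda\|\le1$ and $\alpha\in(0,1)$, with $\lambda_\#P$ the law of $\lambda^\top Z$ under $Z\sim P$,*

$$
\big|\mathrm{CVaR}_\alpha(\lambda_\#Q)-\mathrm{CVaR}_\alpha(\lambda_\#P)\big|\le\gamma^KD+\bar\sigma\big(\sqrt d+\sqrt{2\log(1/\alpha)}\big)+\frac{5DH\varepsilon}{\sqrt\alpha}.
$$

For small $\sigma$, a separated event of mass $p$ is therefore estimated with small relative error once $p\gg(n\varepsilon)^2$. Bound (1) requires $p\gg H\varepsilon D/\ell$.

The scale $(H\varepsilon)^2$ cannot be lowered. On the zero-reward self-loop, the spurious mode of Appendix A.4 has mass at least $\min\{1,H^2\varepsilon^2\}/64$ and lies at distance at least $D/(2e)$ from the true return.

## 5 Related Work

**Generative Critics.** The setting and the theorem that we improve are due to Haußmann and Kandemir (2026). Case (ii) of Theorem 1 uses their observation that smoothing commutes with the Bellman update. They also compute the accumulated smoothing variance on a self-loop, which underlies Proposition 2(i), and Theorem 1(i) shows that no MDP is worse by more than a constant. Wu et al. (2023) bound the Wasserstein error of likelihood-trained critics through the diameter and total variation. Khelifa et al. (2026) study accumulated smoothing in recursively trained diffusion models, without a Bellman recursion.

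**Second-Order Bounds.** The closest precedent for (3) is Wang et al. (2024). For scalar returns in $[0,1]$ and a finite horizon $H$, they bound the suboptimality in expected return by $O(H\sqrt{\mathrm{Var}}\,\varepsilon+H^{5/2}\varepsilon^2)$, where $\varepsilon^2$ is the estimation error of one step. We follow their plan of using a variance-sensitive inequality and then transferring the variance to the true return. Our bound concerns the whole multivariate law, has the exact leading coefficient and a remainder $H^2\varepsilon^2$ at $D=1$, and is matched on every countable MDP. Lemma 2(i) is a variant of the transportation inequalities of Talebi and Maillard (2018).

**Particles.** With $\varepsilon=\sigma=\varepsilon_{\rm mv}=0$, case (iii) is the randomized dynamic programming of Wiltzer et al. (2024), whose MMD bound multiplies the one-step sampling error by a factor of order $H$. We combine the martingale decomposition familiar from particle methods (Del Moral, 2004) with the Fourier argument of Bobkov and Ledoux (2021). The lower bound uses the Wright–Fisher genealogy (Kingman, 1982).

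**Diffusion Samplers.** Entropy proofs like that of Lemma 1 are known (Reeves and Pfister, 2025). Jain and Zhang (2025) and Jiao et al. (2025) give sharper discretization bounds, and Chen et al. (2026) give a high-accuracy sampler. These results concern a single run, and any such KL guarantee can be used in (2).

## 6 Limitations and Conclusion

We do not bound the score risk that training achieves, and we do not improve the discretization error of one run. Theorem 2 concerns the worst critic of a given risk on a fine grid, so a trained network may do better. Theorem 1(iii) bounds the expected error at each pair, and for $d=2$ it differs from its lower bound by the square root of a logarithm. Case (ii) keeps the factor $H$ on the smoothing term.

Within these limits, the guarantee that the multi-level risk provides is now known on every countable MDP, up to absolute constants and exactly to first order. Smoothing and resampling are amplified by strictly less than the horizon.

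### AI Use Statement

This paper, including its proofs, was written by an AI model. It reports no experiments.

---

# Supplementary Material

## A Proofs

The proofs follow the order of the statements. We write $\kappa=\sqrt D\,H\varepsilon$ and use $\sum_t\gamma^{t/2}\le2H$. The expectation $\mathbb E_u$ integrates the chain and any auxiliary noise, with the run held fixed.

### A.1 Notation and Tools

**Lemma 2** (Means within a KL ball). *Let $P,Q$ be laws on $B$, let $\sup f-\inf f\le b$, and write $s=\mathrm{sd}_P(f)$.*

*(i) If $\mathrm{KL}(P\|Q)\le\varepsilon^2/2$, then $Q(f)-P(f)\le\varepsilon s+b\varepsilon^2/2$.*

*(ii) For $\varepsilon>0$ there is a law $P'$ on $B$ with $\mathrm{KL}(P\|P')\le\varepsilon^2/2$ and $P'(f)-P(f)\ge\varepsilon s-b\varepsilon^2$.*

*(iii) If $f$ is $c$-Lipschitz, then $|\mathrm{sd}_P(f)-\mathrm{sd}_Q(f)|\le c\sqrt{D\,w_1(P,Q)}$.*

*Proof.* Assume $P(f)=0$, so that $|f|\le b$. For $\theta>0$ with $\theta b<1$, the power series of the logarithm gives

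$$
-P\big(\log(1\pm\theta f)\big)\le\frac{\theta^2s^2}{2(1-\theta b)}. \tag{5}
$$

(i) The variational formula for KL gives $\varepsilon^2/2\ge P(\log(1-\theta f))-\log(1-\theta Q(f))$. Since $-\log(1-\theta Q(f))\ge\theta Q(f)$, the choice $1/\theta=b+y$ and (5) yield $Q(f)\le\varepsilon^2(b+y)/2+s^2/(2y)$. Take the infimum over $y>0$.

(ii) If $s=0$, take $P'=P$. Otherwise take $P'=(1+\theta f)P$ with $\theta=\varepsilon/(s+b\varepsilon)$. By (5), $\mathrm{KL}(P\|P')\le\varepsilon^2s/(2(s+b\varepsilon))\le\varepsilon^2/2$. Also $P'(f)=\theta s^2\ge\varepsilon(s-b\varepsilon)$.

(iii) Under a $w_1$-optimal coupling $(X,Y)$, the difference is at most $\|f(X)-f(Y)\|_{L^2}$, and $\|X-Y\|^2\le D\|X-Y\|$. ∎

**Noisy Bootstrap Maps.** The random maps $b_j(z)=\Pi(R_j+\gamma z+\sigma\xi_j)$ are $\gamma$-Lipschitz, and $\mathcal T_\sigma\chi(u)(g)=\mathbb E_u[\chi(U_1)(g\circ b_0)]$.

**Lemma 3** (Accumulated noise). *For $z\in B$ let $\Gamma=\|b_0\circ\dots\circ b_{t-1}(z)-G_t-\gamma^tz\|$. Conditionally on the chain, $\mathbb E\Gamma\le\bar\sigma\sqrt d$, and $\mathbb Ee^{\theta\Gamma}\le\exp(\theta\bar\sigma\sqrt d+\theta^2\bar\sigma^2/2)$ for $\theta\ge0$.*

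*Proof.* For $y,y'\in B$, the projection is 1-Lipschitz and fixes $R_j+\gamma y'$. Hence

$$
\mathbb E\|b_j(y)-R_j-\gamma y'\|^2\le\mathbb E\|\gamma(y-y')+\sigma\xi_j\|^2=\gamma^2\|y-y'\|^2+\sigma^2d .
$$

Applying this from the innermost map outward gives $\mathbb E\Gamma^2\le\bar\sigma^2d$. Next, $\Gamma$ is $\gamma^j\sigma$-Lipschitz in $\xi_j$, so by Cauchy–Schwarz it is $\bar\sigma$-Lipschitz in $(\xi_j)_j$. Gaussian concentration gives $\log\mathbb Ee^{\theta(\Gamma-\mathbb E\Gamma)}\le\theta^2\bar\sigma^2/2$ (Boucheron et al., 2013, Theorem 5.5). ∎

### A.2 Accuracy and Sensitivity

*Proof of Lemma 1.* Let $X_N\sim\mu^\sigma$ and $X_n=X_{n+1}+\sqrt{h_n}\,\xi_n$. This is a Markov chain with $X_n\sim\mu^{\sigma_n}$. Tweedie's formula gives $\mathbb E[X_{n+1}-X_n\mid X_n]=h_ns_n(X_n)$. With $\mathcal E_n=\mu^{\sigma_n}(\|s_\psi(\cdot,\sigma_n)-s_n\|^2)$, orthogonality yields

$$
\mathbb E\|X_{n+1}-X_n-h_ns_\psi(X_n,\sigma_n)\|^2=h_nd-h_n^2I_n+h_n^2\mathcal E_n .
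$$

The differential entropies satisfy $\mathrm{Ent}(X_{n+1}\mid X_n)=\mathrm{Ent}(X_{n+1})+\frac d2\log(2\pi eh_n)-\mathrm{Ent}(X_n)$. So the expected KL divergence between the $n$-th transitions of $X$ and $\hat X$ equals

$$
\mathrm{Ent}(X_n)-\mathrm{Ent}(X_{n+1})+\tfrac{h_n}2(\mathcal E_n-I_n).
$$

The entropy difference is at most $h_nI_{n+1}/2$, by de Bruijn's identity and because smoothing lowers Fisher information. The initial divergence is at most $m_2/(2\sigma_0^2)$ by convexity. The chain rule and data processing finish the proof. ∎

*Proof of Proposition 1.* (i) A $c$-Lipschitz function has standard deviation at most $c\sqrt{\operatorname{tr}\operatorname{Cov}}$. The function $g_t(v,\cdot)$ is $\gamma^t$-Lipschitz, and $\operatorname{tr}\operatorname{Cov}\le\|\bar z\|^2=D^2/4$ on $B$. For $d=1$, the query $g(z)=z$ gives equality.

(ii) We have $G_\infty-V(u)=\sum_t\gamma^t(R_t+\gamma V(U_{t+1})-V(U_t))$, a sum of martingale differences. Hence $\operatorname{tr}\operatorname{Cov}\eta(u)\le v_{\rm TD}^2H$, and (i) applies. Under the mixing condition stated after the proposition,

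$$
\|V(u)-V(u')\|\le2\|r_{\max}\|\sum_t2^{-\lfloor t/t_{\rm mix}\rfloor}=4\|r_{\max}\|t_{\rm mix},
$$

so $v_{\rm TD}\le\|r_{\max}\|(1+4t_{\rm mix})$.

(iii) Let $d=1$. The root pays zero and repeats with probability $\gamma$. Otherwise it moves to one of two equally likely absorbing states, which pay $\pm r_{\max}$. With $T$ the exit time, the return is $\pm\gamma^TD/2$. Its standard deviation is at least $\frac D2\mathbb E\gamma^T=\frac{\gamma D}{2(1+\gamma)}$. By (i), $\Lambda\ge\frac{\gamma D}{2(1+\gamma)(1-\gamma^2)}\ge DH/9$. ∎

### A.3 Policy Evaluation

Theorem 1 is trivial when $\Delta\ge D$, so assume $\Delta<D$. We first separate the score errors $S_k=Q_k-\mathcal T_\sigma\nu_{k-1}$ from all other errors.

**Lemma 4** (Decomposition). *Fix $u$ and $K$. In each case of Theorem 1 there is a random variable $\Xi$ with $\mathbf E\,\Xi\le\gamma^Ke_0+\Delta$ and the following property. For every 1-Lipschitz $g$ there are $\gamma^t$-Lipschitz functions $f_t(v,\cdot)$, with $|f_t-g_t|\le\Delta$ on $B$, such that*

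$$
\nu_K(u)(g)-\eta(u)(g)\le\Xi+\sum_{t<K}\mathbb E_u\big[S_{K-t}(U_t)\big(f_t(U_t,\cdot)\big)\big]. \tag{6}
$$

*Proof in case (ii).* Extend $g$ to a 1-Lipschitz function on $\mathbb R^d$. Set $g^\tau(z)=\mathbb Eg(z+\tau\xi)$ and $f_t(v,z)=\mathbb E_u[g^\tau(G_t+\gamma^tz)\mid U_t=v]$. Then $|f_t-g_t|\le\tau\sqrt d$, and replacing $g$ by $g^\tau$ changes the left side of (6) by at most $2\tau\sqrt d$. Test $g^\tau$ against the identity

$$
\nu_K-\eta=\mathcal T^K(\nu_0-\eta)+\sum_{t<K}\mathcal T^t\big[(\nu_{K-t}-Q_{K-t})+(\mathcal T_\sigma-\mathcal T)\nu_{K-t-1}+S_{K-t}\big].
$$

The initial term contributes at most $\gamma^Ke_0$, and the $t$-th bracket is tested against $f_t(U_t,\cdot)$.

The function $f_t(v,\cdot)$ is $g_t(v,\cdot)$ smoothed at scale $\tau/\gamma^t\ge\tau$. It is therefore the $\tau$-smoothing of a $\gamma^t$-Lipschitz function, and the first part of the bracket contributes at most $\gamma^t\mathbb E_uw_1(\nu_{K-t}(U_t)^\tau,Q_{K-t}(U_t)^\tau)$. The second part contributes at most $\gamma^t\sigma\sqrt d$. None of these bounds depends on $g$, and we let $\Xi$ be their sum. ∎

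*Proof in cases (i) and (iii).* For the analysis only, we insert a mollifier once per horizon.

*The mollifier.* Let $\phi:\mathbb R^d\to B$ fold each coordinate by repeated reflection. It is 1-Lipschitz, equals the identity on $B$, and has period $4\bar z_i$ in coordinate $i$. For $a\in[0,1]$, let $\zeta$ be a centered Gaussian vector with independent coordinates of standard deviation $2a\bar z_i/\pi$. The random map $c(z)=\phi(z+\zeta)$ is 1-Lipschitz and moves each point of $B$ by at most $\|\zeta\|$, where $\mathbb E\|\zeta\|\le aD/\pi$. Define $\mathcal C\chi(g)=\mathbb E\,\chi(g\circ c)$.

Let $L=\lceil H\rceil$, so that $\gamma^L\le1/e$ and $\sum_j\gamma^{jL}\le2$. If $L$ divides $t$, let $\mathcal C_t=\mathcal C$ and let $c_t$ be an independent copy of $c$. Otherwise let both be the identity. Define

$$
\mathcal L_0=\mathrm{Id},\qquad\mathcal L_{t+1}=\mathcal L_t\mathcal C_t\mathcal T_\sigma,\qquad F_t=c_0\circ b_0\circ c_1\circ\dots\circ b_{t-1}\circ c_t ,
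$$

and $f_t(v,z)=\mathbb E_u[g(F_t(z))\mid U_t=v]$. By the Markov property,

$$
\mathcal L_t\mathcal C_t\chi(u)(g)=\mathbb E_u\big[\chi(U_t)\big(f_t(U_t,\cdot)\big)\big].
$$

The same formula holds for $\mathcal L_t$ with $c_t$ omitted. The maps $F_t$ are $\gamma^t$-Lipschitz. So for $\chi$ of mass zero, both $\mathcal L_t\chi(u)$ and $\mathcal L_t\mathcal C_t\chi(u)$ have norm at most $\gamma^t\mathbb E_u\|\chi(U_t)\|_*$.

Remove the maps $c_j$ from $F_t$ one at a time and apply Lemma 3. Conditionally on the chain, with or without $c_t$, this gives

$$
\mathbb E\|F_t(z)-G_t-\gamma^tz\|\le\bar\sigma\sqrt d+aD. \tag{7}
$$

In particular $|f_t-g_t|\le\bar\sigma\sqrt d+aD$.

*Telescoping.* Summing $\mathcal L_t\nu_{K-t}-\mathcal L_{t+1}\nu_{K-t-1}$ over $t<K$ gives

$$
\begin{aligned}
\nu_K-\eta={}&(\mathcal L_K\nu_0-\eta)+\sum_{t<K}\mathcal L_t(\mathrm{Id}-\mathcal C_t)\nu_{K-t}+\sum_{t<K}\mathcal L_t\mathcal C_t(\nu_{K-t}-\tilde Q_{K-t})\\
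&+\sum_{t<K}\mathcal L_t\mathcal C_t(\tilde Q_{K-t}-Q_{K-t})+\sum_{t<K}\mathcal L_t\mathcal C_tS_{K-t}.
\end{aligned}
$$

The last term produces the sum in (6). Let $\Xi$ be the sum of the norms of the other four terms at $u$. The first norm is at most $\gamma^Ke_0+\bar\sigma\sqrt d+aD$ by (7). The second is at most $aD$, and the third has expectation at most $H\varepsilon_{\rm mv}$. In case (i), take $\tilde Q_k=Q_k$ and $a=0$, and the proof is complete.

*The resampling term.* In case (iii), the fourth term equals $\sum_j\mathcal L_{jL}\mathcal C\chi_j$, where

$$
\chi_j=\sum_{0\le i<L,\ jL+i<K}\mathcal T_\sigma^i\big(\tilde Q_{K-jL-i}-Q_{K-jL-i}\big).
$$

Fix a pair $v$ and a complex function $\varphi$ with $|\varphi|\le1$. Each summand of $\chi_j(v)(\varphi)$ is an average of terms $(\tilde Q_k(v')-Q_k(v'))(\varphi')$ with $|\varphi'|\le1$, where the averaging does not depend on the run. Given the run up to $Q_k$, the summand has mean zero, and by Jensen's inequality its second moment is at most $1/M$. Different summands belong to different iterations and are therefore orthogonal. With $q=H/M$,

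$$
\mathbf E|\chi_j(v)(\varphi)|^2\le L/M\le2q. \tag{8}
$$

For a 1-Lipschitz $g$, expand $g\circ\phi=\sum_{m\in\mathbb Z^d}\hat g_m\varphi_m$ in the characters $\varphi_m(z)=\exp(\mathrm i\pi\sum_im_iz_i/(2\bar z_i))$. Parseval's identity for the gradient and $2\bar z_i\le D$ give $\sum_m\|m\|^2|\hat g_m|^2\le D^2/\pi^2$. For $a>0$ and $\chi$ of mass zero,

$$
\mathcal C\chi(g)=\sum_{m\ne0}\hat g_m\,e^{-a^2\|m\|^2/2}\,\chi(\varphi_m).
$$

Cauchy–Schwarz, Jensen's inequality and (8) now yield

$$
\mathbf E\|\mathcal C\chi_j(v)\|_*\le\frac D\pi\sqrt{2q\,\Sigma(a)},\qquad\Sigma(a)=\sum_{m\ne0}\frac{e^{-a^2\|m\|^2}}{\|m\|^2}.
$$

Summing over $j$ with weights $\gamma^{jL}$ bounds the expected norm of the fourth term by $D\sqrt{q\,\Sigma(a)}$.

*The choice of $a$.* It remains to arrange $2a+\sqrt{q\,\Sigma(a)}\le12\,\omega_d(q)$. With $\vartheta(y)=\sum_{k\in\mathbb Z}e^{-yk^2}$, we have $\Sigma(a)=\int_{a^2}^\infty(\vartheta(y)^d-1)\,dy$. For $y\le1$, $\vartheta(y)\le1+\sqrt{\pi/y}\le3/\sqrt y$. For $y\ge1$, $\vartheta(y)^d-1\le3^de^{1-y}$. Hence

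$$
\Sigma(a)\le3^d\Big(1+\int_{a^2}^1y^{-d/2}\,dy\Big)\le
\begin{cases}9,&d=1,\\ 9\log(e/a^2),&d=2,\\ 3^{d+1}a^{2-d},&d\ge3.\end{cases}
$$

For $d\le2$, the choice $a=\sqrt q$ gives at most $5\,\omega_d(q)$. For $d\ge3$, take $a=3q^{1/d}$, which is below one because $\Delta<D$. Then $q\,\Sigma(a)\le3a^2$, and $(2+\sqrt3)a\le12q^{1/d}$. ∎

*Proof of Theorem 1.* Write $P_t=\mathcal T_\sigma\nu_{K-t-1}$, and suppress the argument $v$ of $f_t$ and $g_t$. The oscillation of $f_t$ on $B$ is at most $\gamma^tD$. By (2) and Lemma 2(i),

$$
S_{K-t}(v)(f_t)\le\varepsilon\,\mathrm{sd}_{P_t(v)}(f_t)+\gamma^tD\varepsilon^2/2. \tag{9}
$$

Here $\mathrm{sd}_{P_t(v)}(f_t)\le\gamma^t\hat v$, since $f_t\circ\Pi$ is $\gamma^t$-Lipschitz. Pinsker's inequality gives the alternative bound $S_{K-t}(v)(f_t)\le\gamma^tD\varepsilon/2$. Inserting these in (6) proves (4).

For (3), let $y_k=\sqrt{\gamma^ke_0+\Delta+\Lambda\varepsilon}$. The claim $\sqrt{e_k}\le y_k+3\kappa$ holds for $k=0$. Assume it for all $k<K$.

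We have $\mathrm{sd}_{\eta(v)}(f_t)\le\mathrm{sd}_{\eta(v)}(g_t)+\min\{\Delta,\gamma^tD\}$. Together with Lemma 2(iii), this gives

$$
\mathrm{sd}_{P_t(v)}(f_t)\le\mathrm{sd}_{\eta(v)}(g_t)+\sqrt{\gamma^tD\Delta}+\gamma^t\sqrt{D\,w_1(P_t(v),\eta(v))}.
$$

Insert this and (9) into (6). The first terms sum to at most $\Lambda\varepsilon$, and the others do not depend on $g$. Take the supremum over $g$, then $\mathbf E$, then the supremum over $u$. Since $\mathbf E\,w_1(P_t(v),\eta(v))\le\sigma\sqrt d+\gamma e_{K-t-1}$, Jensen's inequality gives

$$
e_K\le y_K^2+2\kappa y_K+\frac{\kappa^2}2+\varepsilon\sqrt D\sum_{t<K}\gamma^t\sqrt{\sigma\sqrt d+\gamma e_{K-t-1}} .
$$

Both $\sigma\sqrt d$ and $\gamma y_{k-1}^2$ are at most $y_k^2$. So by the induction hypothesis, the last square root is at most $\sqrt2\,y_{K-t}+3\kappa$. Also $\gamma^ty_{K-t}\le\gamma^{t/2}y_K$. Therefore

$$
e_K\le y_K^2+(2+2\sqrt2)\kappa y_K+\tfrac72\kappa^2\le(y_K+3\kappa)^2 .
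$$

For the statement about $Q_K$, set $\nu_K=\tilde Q_K=Q_K$. This only removes terms in Lemma 4. ∎

### A.4 Lower Bounds

Let the set of pairs be countable. Call $P_0=\eta,P_1,\dots,P_K$ an *$\varepsilon$-sequence* if all its laws are on $B$ and $\mathrm{KL}(\mathcal TP_k(u)\|P_{k+1}(u))\le\varepsilon^2/2$ for all $k,u$. Let $W(\varepsilon)\le D$ be the supremum of $\bar w_1(P_K,\eta)$ over all such sequences and all $K$. We bound $W$ from below and then realize these sequences by the sampler.

**Lemma 5** (Two perturbations). *For $\varepsilon>0$, $\sqrt{W(\varepsilon)}\ge\sqrt{\Lambda\varepsilon}-\kappa$ and $W(\varepsilon)\ge\min\{D,\kappa^2\}/350$.*

*Proof.* Write $W=W(\varepsilon)$.

*Tilting.* Fix $u$, a 1-Lipschitz $g$ and $K$, and set $g_t(v,\cdot)=0$ if $U_t=v$ has probability zero. Obtain $P_k(v)$ from $\mathcal TP_{k-1}(v)$ by Lemma 2(ii), with $f=g_{K-k}(v,\cdot)$ and $b=\gamma^{K-k}D$. This defines an $\varepsilon$-sequence, so $w_1(\mathcal TP_{k-1}(v),\eta(v))\le W$.

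Test $g$ against $P_K-\eta=\sum_{t<K}\mathcal T^t(P_{K-t}-\mathcal TP_{K-t-1})$. Parts (ii) and (iii) of Lemma 2 give

$$
W\ge\sum_{t<K}\Big(\varepsilon\,\mathbb E_u\,\mathrm{sd}_{\eta(U_t)}\big(g_t(U_t,\cdot)\big)-\gamma^t\varepsilon\sqrt{DW}-\gamma^tD\varepsilon^2\Big).
$$

Let $K\to\infty$ and optimize over $u$ and $g$. We obtain $\Lambda\varepsilon\le W+\kappa\sqrt W+\kappa^2\le(\sqrt W+\kappa)^2$.

*A spurious mode.* Let $K=\lfloor H\rfloor\ge H/2$, $\theta=\min\{\varepsilon/4,1/(2K)\}$, and $p_k=(k\theta)^2\le1/4$ for $k\le K$. Let $\delta_\pm$ assign the point mass at $\pm\bar z$ to every pair. Define $P_0^\pm=\eta$ and

$$
P_k^\pm=(1-p_k)\,\eta+p_k\,\mathcal T^{k-1}\delta_\pm,\qquad1\le k\le K.
$$

Both $\mathcal TP_k^\pm$ and $P_{k+1}^\pm$ are mixtures of $\eta$ and $\mathcal T^k\delta_\pm$, with weights $p_k$ and $p_{k+1}$ on the latter. By data processing and $\mathrm{KL}\le\chi^2$ for Bernoulli laws, their divergence is at most

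$$
\frac{(p_{k+1}-p_k)^2}{p_{k+1}(1-p_{k+1})}\le\frac43\cdot\frac{(2k+1)^2\theta^2}{(k+1)^2}\le\frac{\varepsilon^2}2 .
$$

So both signs give $\varepsilon$-sequences. The means of $P_K^+(u)$ and $P_K^-(u)$ are at distance $p_K\gamma^{K-1}D$. Here $\gamma^{K-1}\ge(1-1/H)^{H-1}\ge1/e$ and $p_K\ge\min\{1,H^2\varepsilon^2\}/64$. One of the two laws is therefore at $w_1$ distance at least $\min\{D,\kappa^2\}/(128e)$ from $\eta(u)$. ∎

**Lemma 6** (Realization). *There are grids as in Theorem 2 for which $\mathrm{Err}(\varepsilon)\ge W(\varepsilon')$ whenever $\varepsilon'<\varepsilon$.*

*Proof.* *The grids.* For $j\ge2$ set $\sigma_0=j$ and $\sigma=1/j$. For laws $\mu,\mu'$ on $B$ let

$$
J(\mu,\mu',y)=\mu^{\sqrt y}\big(\|\nabla\log\mu^{\sqrt y}-\nabla\log\mu'^{\sqrt y}\|^2\big).
$$

The relative de Bruijn identity states that $\frac d{dy}\mathrm{KL}(\mu^{\sqrt y}\|\mu'^{\sqrt y})=-\frac12J(\mu,\mu',y)$ (Verdú, 2010). With data processing, it gives $\int_{\sigma^2}^{\sigma_0^2}J\,dy\le2\,\mathrm{KL}(\mu\|\mu')$.

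At each point, the smoothed densities and scores are jointly continuous in the law, under weak convergence, and in $y$. By Tweedie's formula the two scores differ by at most $D/\sigma^2$, and the densities have a common envelope with Gaussian tails. By dominated convergence, $J$ is continuous on the compact set $\mathcal P(B)^2\times[\sigma^2,\sigma_0^2]$. Its Riemann sums in $y$ thus converge uniformly in $\mu,\mu'$.

Moreover $\varepsilon_{\rm disc}\le I_N\max_nh_n\le d\sigma^{-2}\max_nh_n$. We choose a geometric grid $\mathcal G_j$ so fine that both the Riemann error and $\varepsilon_{\rm disc}$ are at most $1/j$ for all laws.

*The score models.* Let $\psi[\mu']$ be the exact smoothed score of $\mu'$, set to zero outside a large ball. All true scores on $\mathcal G_j$ have norm at most $(\|z\|+D)/\sigma^2$ at $z$. So the model is bounded, and one radius makes the truncation add at most $1/j$ to its risk, for every $\mu'$ and every target. Then

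$$
\mathcal E_{\rm ml}(\psi[\mu'];\mu)\le2\,\mathrm{KL}(\mu\|\mu')+2/j,\qquad\mathcal E_{\rm ml}(\psi[\mu'];\mu')\le1/j. \tag{10}
$$

The second bound, Lemma 1 and Pinsker's inequality give

$$
\sup_{\mu'}w_1(Q_{\psi[\mu']},\mu')\le\tfrac D2\sqrt{D^2/j^2+2/j}+\sqrt d/j\longrightarrow0. \tag{11}
$$

*Stability of a KL ball.* Suppose $w_1(\mu_j,\mu)\to0$, and let $\mu'$ be a law on $B$. We claim that there are laws $\mu_j'\to\mu'$ with $\mathrm{KL}(\mu_j\|\mu_j')\le\mathrm{KL}(\mu\|\mu')$.

Write $\mu'=\rho\mu+\mu^\perp$ with $\mu^\perp$ singular, and choose a set $E$ with $\mu(E)=1$ and $\mu^\perp(E)=0$. Let the Markov kernel $\mathsf N_j$ follow an optimal coupling from $\mu$ to $\mu_j$ on $E$, and be the identity off $E$. Set $\mu_j'=\mu'\mathsf N_j$. Since $\mu\mathsf N_j=\mu_j$, data processing gives the KL bound.

The mean displacement $r_j(z)$ of $\mathsf N_j$ is at most $D$, and $\mu(r_j)\to0$. For every $T>0$,

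$$
w_1(\mu_j',\mu')\le\mu(\rho r_j)\le T\mu(r_j)+D\mu(\rho\mathbf 1_{\rho>T}).
$$

Letting $j\to\infty$ and then $T\to\infty$ proves the claim.

*Induction.* Take an $\varepsilon'$-sequence, and $j$ with $\varepsilon'^2+2/j\le\varepsilon^2$. We construct runs with $Q_k^{(j)}(u)\to P_k(u)$ for every $u$, starting from $Q_0^{(j)}=\eta$. If this holds at step $k$, then $\mu_j=\mathcal TQ_k^{(j)}(u)$ converges to $\mu=\mathcal TP_k(u)$ by dominated convergence. Apply the claim with $\mu'=P_{k+1}(u)$, and use the model $\psi[\mu_j']$ at $u$. Its risk against the actual target $\mu_j$ is at most $\varepsilon^2$ by (10), and its sampler law converges to $P_{k+1}(u)$ by (11). Hence $\liminf_j\bar w_1(Q_K^{(j)},\eta)\ge\bar w_1(P_K,\eta)$. ∎

*Proof of Theorem 2.* By Lemma 1, the runs on $\mathcal G_j$ have accuracy $(\varepsilon^2+D^2/j^2+1/j)^{1/2}$. They have $e_0=0$, and $\Delta\to0$ as $j\to\infty$. So (3) gives

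$$
\mathrm{Err}(\varepsilon)\le(\sqrt{\Lambda\varepsilon}+3\kappa)^2\le10(\Lambda\varepsilon+\kappa^2),
$$

and $\mathrm{Err}(\varepsilon)\le D$ holds trivially.

By Lemma 6 with $\varepsilon'\uparrow\varepsilon$, both bounds of Lemma 5 hold for $\mathrm{Err}(\varepsilon)$. This proves (i), and also (ii) when $\kappa^2\ge D$. If $\kappa^2<D$, then $\kappa^2\le350\,\mathrm{Err}$ and $\Lambda\varepsilon\le2\,\mathrm{Err}+2\kappa^2$. Hence $\Lambda\varepsilon+\kappa^2\le1052\,\mathrm{Err}$. ∎

*Proof of Proposition 2.* (i) Here $\eta=\delta_0$, and $Q_K$ is the law of $X=b_0\circ\dots\circ b_{K-1}(0)$. As $\sigma\to0$ the projections become inactive, so $X/\sigma\to\sum_{j<K}\gamma^j\xi_j$ almost surely. The convergence is dominated by $\sum_{j<K}\gamma^j\|\xi_j\|$. The double limit thus equals $\mathbb E\|\xi\|\ge\mathbb E\|\xi\|_1/\sqrt d=\sqrt{2d/\pi}$.

(ii) Let $B$ be a cube and $L=\lceil H\rceil$. The MDP moves along $u_0,\dots,u_L$ with zero rewards. It then enters an absorbing state $y$, uniform on $B/H$, which pays $y$ forever. So $\eta(u_0)$ is uniform on a cube of side $\ell=\gamma^{L+1}D/\sqrt d\ge D/(16\sqrt d)$.

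The run is exact at the absorbing states, so $\nu_{K-L}(u_L)$ consists of $M$ independent uniform points. The cloud $\nu_K(u_0)$ arises from these by $L$ rounds of multinomial resampling and a scaling by $\gamma^L$.

*Ancestors.* Let $A_t$ be the number of ancestors of the final cloud $t$ rounds back, so that $A_0=M$. Parents are independent and uniform, and therefore

$$
\mathbf E[A_{t+1}\mid A_t=A]=M\Big(1-\big(1-\tfrac1M\big)^A\Big)\le A-\frac{\binom A2}M+\frac{\binom A3}{M^2}\le A-\frac{(A-1)^2}{3M}.
$$

By Jensen's inequality, $\beta_t=\mathbf EA_t-1$ satisfies $\beta_{t+1}\le\beta_t-\beta_t^2/(3M)$. Thus $1/\beta_{t+1}\ge1/\beta_t+1/(3M)$, and $\mathbf EA_L\le1+3M/L\le4M/H$.

*Distance to the target.* The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence balls of radius $r=\frac12\ell\sqrt{d/(2\pi e)}\,A^{-1/d}$ around $A$ points cover at most half of the cube. Every law with at most $A$ atoms is therefore at $w_1$ distance at least $r/2\ge c'DA^{-1/d}$ from $\eta(u_0)$, with $c'$ absolute. Jensen's inequality for $A_L^{-1/d}$ proves the claim for $d\ge2$. With $A=M$ and $Q_1(u_0)=\eta(u_0)$, the same estimate gives the floor on $\varepsilon_{\rm St}$ used in Section 4.1.

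For $d=1$, condition on the genealogy. The mean of the cloud is $\sum_{i\le A_L}p_iY_i$, where the weights sum to one and the $Y_i$ are independent and uniform on $[-\ell/2,\ell/2]$. By symmetry and the inequalities of Jensen and Khintchine, its expected absolute value is at least $c'\ell(\sum_ip_i^2)^{1/2}\ge c'\ell A_L^{-1/2}$. The true mean is zero, and Jensen's inequality for $A_L^{-1/2}$ finishes the proof. ∎

### A.5 Tail Queries

Let $d_{\rm H}(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$ be the Hellinger distance. Its square is jointly convex and at most the KL divergence, so (2) gives $d_{\rm H}(\mathcal T_\sigma\nu_k(u),Q_{k+1}(u))\le\varepsilon/\sqrt2$. For $f\ge0$, the triangle inequality in $L^2$ gives

$$
\big|\sqrt{P(f)}-\sqrt{Q(f)}\big|\le\sqrt{\sup f}\ d_{\rm H}(P,Q). \tag{12}
$$

*Proof of Theorem 3.* Write $Q_0=\nu_0$. For $n\le K$, draw $Y\sim Q_{K-n}(U_n)$ and $Y'\sim\eta(U_n)$ given the first $n$ transitions, independently of the $\xi_j$. Set $X=b_0\circ\dots\circ b_{n-1}(Y)$ and $Z=G_n+\gamma^nY'$. Then $X\sim\mathcal T_\sigma^nQ_{K-n}(u)$ and $Z\sim P$. With $\Gamma$ as in Lemma 3 at $z=Y$,

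$$
\|X-Z\|\le\gamma^nD+\Gamma. \tag{13}
$$

(i) By convexity and data processing, $\mathcal T_\sigma$ does not increase the supremal Hellinger distance. So $d_{\rm H}(Q,\mathrm{Law}\,X)\le n\varepsilon$, and (12) gives $|\sqrt{Q(A)}-\sqrt{\Pr(X\in A)}|\le n\varepsilon$.

The choice of $n$ ensures $\gamma^nD\le\ell/2$. If exactly one of $X$ and $Z$ lies in $A$, then $Z$ is within $\ell$ of the boundary of $A$, or $\Gamma>\ell/2$. By Lemma 3 and $\bar\sigma\sqrt d\le\ell/4$, this has probability at most $p_\partial+e^{-\ell^2/(32\bar\sigma^2)}$. Subadditivity of the square root gives the claim.

(ii) Take $n=K$ and let $P'=\mathcal T_\sigma^KQ_0(u)$. We compare $P$ with $P'$, and then $P'$ with $Q$.

*Smoothing and initialization.* The lower-tail CVaR of a variable $T$ is the minimum of $\mathbb E[\zeta T]$ over $0\le\zeta\le1/\alpha$ with $\mathbb E\zeta=1$. For such $\zeta$, Jensen's inequality gives $e^{\theta\mathbb E[\zeta\Gamma]}\le\alpha^{-1}\mathbb Ee^{\theta\Gamma}$. Applying Lemma 3 and optimizing $\theta$ yields $\mathbb E[\zeta\Gamma]\le\bar\sigma(\sqrt d+\sqrt{2\log(1/\alpha)})$. By (13), the CVaRs under $P$ and $P'$ differ by at most the first two terms of the claim.

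*Score errors.* For laws on $B$, define

$$
\varrho(P_1,P_2)=\sup\big\{\,\big|\sqrt{P_1(f)}-\sqrt{P_2(f)}\big|:\ f\ge0\text{ is 1-Lipschitz}\,\big\}.
$$

This satisfies the triangle inequality. Subtracting $\min_Bf$ from $f$ can only increase the difference, so (12) gives $\varrho\le\sqrt D\,d_{\rm H}$.

The function $f\circ b_0$ is nonnegative and $\gamma$-Lipschitz, and $\sqrt{\mathcal T_\sigma\nu(u)(f)}$ is the $L^2$ norm of $\sqrt{\nu(U_1)(f\circ b_0)}$. By the triangle inequality in $L^2$, the operator $\mathcal T_\sigma$ contracts the supremal $\varrho$ by the factor $\sqrt\gamma$. Therefore

$$
\varrho(Q,P')\le\sum_{t<K}\gamma^{t/2}\sqrt{D/2}\ \varepsilon\le\sqrt2\,\kappa .
$$

Let $f_c(z)=(c-\lambda^\top z)_+$. For any law $P_1$ on $B$, $\mathrm{CVaR}_\alpha(\lambda_\#P_1)=\max_c\{c-P_1(f_c)/\alpha\}$, and the maximum is attained at the lower $\alpha$-quantile (Rockafellar and Uryasev, 2002). At this $c$ we have $P_1(f_c)\le\alpha D$. With $y=\varrho(P_1,P_2)/\sqrt{\alpha D}$, it follows that

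$$
\mathrm{CVaR}_\alpha(\lambda_\#P_1)-\mathrm{CVaR}_\alpha(\lambda_\#P_2)\le\frac{P_2(f_c)-P_1(f_c)}\alpha\le D(2y+y^2).
$$

The left side is also at most $D$, so it is at most $3Dy$. Apply this to $Q$ and $P'$ in both orders. Their CVaRs differ by at most $3\sqrt2\,DH\varepsilon/\sqrt\alpha\le5DH\varepsilon/\sqrt\alpha$. ∎
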